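# Gradient Descent on One-Layer Transformers Provably Learns Teacher Models with Arbitrary Attention Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhao, Gu and Cao (2026) showed that a one-layer transformer with position-only attention learns a teacher $\sigma(V^*XS^*)$ when the sequence length $D$ is large and every column of $S^*$ is uniform on exactly $K$ positions. We remove both restrictions while keeping their model, algorithm and initialization. For every column-stochastic $S^*$, gradient descent recovers the teacher in polynomial time, with a bound that does not depend on how small the entries of $S^*$ are. We also determine the exact rate. If column $i$ has $K_i$ nonzero entries, the excess loss after $T$ steps of size $\eta$ is $\sum_i K_i(D-K_i)/(4\eta T)+o(1/T)$. For the sparse teachers studied previously, this replaces the reported rate $\Theta(KD^4/(\eta T))$ by $\Theta(KD^2/(\eta T))$. The main tool is a potential function that measures the cost of restoring tokens whose attention scores have become too small.

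## 1 Introduction

A single attention layer can represent many fixed ways of mixing tokens, including pooling, message passing on a graph and causal filtering. This flexibility is one reason why transformers (Vaswani et al., 2017) can replace more specialized architectures. It is much less clear which mixing patterns gradient descent finds, and how long it takes to find them.

Several works answer this question for particular patterns. Jelassi et al. (2022) showed that positional attention learns which image patches belong together. Wang et al. (2024) proved an $O(\log T/T)$ rate for averaging a subset of tokens specified in the input. Zhang et al. (2025) treated the selection of one group of variables in a classification problem. The closest work is Zhang et al. (2026), who unified several such tasks through teachers $\sigma(V^*XS^*)$ and obtained a $1/T$ rate.

The last result requires each output position to take a plain average of exactly $K$ tokens. This symmetry reduces the attention matrix to one scalar, and it excludes weighted pooling, irregular graphs and causal filters. Without it, columns learn at different speeds while sharing one value matrix. An error in one column can then suppress relevant tokens in another, and a suppressed token receives almost no gradient. Related effects make softmax policy gradient exponentially slow (Li et al., 2023). We show that no exponential slowdown occurs here.

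Our contributions are the following.

- **All teachers, in polynomial time.** For every column-stochastic $S^*$, the excess loss is at most $\mathrm{poly}(D)(1+\|V^*\|_F^2)/(\eta T)$ at every iteration. We need no sparsity, symmetry or lower bound on the nonzero entries.
- **The exact rate.** The excess loss times $\eta T$ converges to $\frac14\sum_iK_i(D-K_i)$. The limit does not depend on the nonzero weights, the value matrix or the activation. Convergence is geometric exactly when $S^*$ has no zero entry.
- **Sharper guarantees in the earlier setting.** We prove matching bounds $\Theta(KD^2/(\eta T))$ from the same starting time as Zhang et al. (2026), and allow larger step sizes. This improves their upper bound by a factor $D^2$ and corrects the dependence on $D$ in their lower bound.

## 2 Problem setup

Let $D\ge2$. A teacher maps an input $X\in\mathbb R^{d\times D}$ to
$$f^*(X)=\sigma(V^*XS^*).$$
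Here $V^*\in\mathbb R^{M\times d}$ is nonzero, and $S^*\in\mathbb R^{D\times D}$ is any nonnegative matrix whose columns sum to one. The activation is $\sigma(z)=\max\{z,\kappa z\}$ with $\kappa\in[0,1]$, which covers ReLU, Leaky ReLU and the identity. We write $K_i$ for the number of nonzero entries in column $i$ of $S^*$, $q_{\min}$ for the smallest nonzero entry of $S^*$, and $\Lambda=\|V^*\|_F^2$.

**Example 2.1 (Convolution with weighted pooling).** Let the columns of $X$ be patches, the rows of $V^*$ be filters, and the columns of $S^*$ be pooling windows. The windows may overlap, have different sizes and carry unequal weights.

**Example 2.2 (Mean aggregation on any graph).** Let $S^*$ be the column-normalized adjacency matrix of a weighted directed graph with self-loops. Then $f^*$ is a graph convolution layer with mean aggregation. Powers of this matrix and their convex combinations give multi-hop layers.

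**Example 2.3 (Causal exponential smoothing).** Let $S^*_{ji}\propto 2^{j-i}\mathbb 1\{j\le i\}$. Here $K_i=i$, and $q_{\min}$ is exponentially small in $D$.

**One-layer transformer.** We use the student of Zhang et al. (2026),
$$\mathrm{TF}(X)=\sigma(W_VXS),\qquad S=\mathcal S\big(P^\top W_{KQ}P/\sqrt D\big),$$
where $P\in\mathbb R^{D\times D}$ is a fixed orthogonal matrix of positional encodings and $\mathcal S$ is the column-wise softmax. The column-stochastic matrices are exactly the limits of such matrices $S$. Thus our teachers include every attention pattern that the student can approximate.

## 3 Main results

The entries of $X$ are independent standard Gaussians. The label is $Y=f^*(X)+\mathcal E$, where the noise is centered, square integrable and independent of $X$. Define
$$\mathcal L(W_V;W_{KQ})=\tfrac12\mathbb E\|Y-\mathrm{TF}(X)\|_F^2,\qquad \mathcal L_{\rm opt}=\tfrac12\mathbb E\|\mathcal E\|_F^2 .$$
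Both matrices start at zero and are updated simultaneously by gradient descent on $\mathcal L$ with step size $\eta$. As in the calculations of Zhang et al. (2026), we take $\sigma'(0)=1$, which matters only for the first step. Let $\mathcal G_T=\mathcal L(W_V^{(T)};W_{KQ}^{(T)})-\mathcal L_{\rm opt}$. The letter $C$ denotes an absolute constant that may differ between statements.

**Theorem 3.1.** Let $S^*$ be any column-stochastic matrix, and let $0<\eta\le \frac1{10\max\{D,\Lambda\}}$.

1. For every $T\ge1$,
$$\mathcal G_T\le \frac{D^C(1+\Lambda)}{\eta T},\qquad \|W_V^{(T)}-V^*\|_F^2\le8\mathcal G_T,\qquad \|S^{(T)}-S^*\|_F^2\le\frac{32D}{\Lambda}\mathcal G_T .$$
2. For every $T\ge D^C(\Lambda+\Lambda^{-1})/(\eta q_{\min}^2)$,
$$\mathcal G_T\le \frac{CD\sum_iK_i}{\eta T}.$$
3. The excess loss satisfies
$$\lim_{T\to\infty}\eta T\,\mathcal G_T=\frac14\sum_{i=1}^DK_i(D-K_i).$$
If $S^*$ has a zero entry, then $\sqrt T\|W_V^{(T)}-V^*\|_F$ and $\sqrt T\|S^{(T)}-S^*\|_F$ have finite positive limits. Otherwise $\mathcal G_T$ decays geometrically.

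Part 1 is uniform over $S^*$, so it gives polynomial time even in Example 2.3. Its exponent is large: the proof gives $\mathcal G_T\le (CD)^{115}(D+\Lambda)/(\eta T)$, which we have not optimized. Part 3 shows that the bound in part 2 is optimal up to an absolute constant whenever all $K_i\le D/2$.

For unweighted averages we have much smaller finite-time bounds.

**Theorem 3.2.** In the setting of Theorem 3.1, suppose that each column of $S^*$ is uniform on its support.

1. For every $T\ge1$,
$$\mathcal G_T\le \frac{CD^3\sum_iK_i^{-1}}{\eta T}+C\Lambda D\exp(-\eta T/C).$$
2. If $K_i=K\le D/2$ for all $i$ and $\Lambda\le D$, then for every $T\ge CKD^2/(\eta\Lambda)$,
$$\frac{KD^2}{C\eta T}\le\mathcal G_T\le\frac{CKD^2}{\eta T}.$$
3. If $K_i=K<D$ for all $i$, then as $T\to\infty$,
$$\|W_V^{(T)}-V^*\|_F^2\sim\frac{K(D-K)^2}{(1+\kappa^2)\eta T},\qquad \|S^{(T)}-S^*\|_F^2\sim\frac{D^2(D-K)}{(1+\kappa^2)\Lambda\eta T}.$$

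Appendix C compares these bounds with the earlier ones. The out-of-distribution guarantee of Zhang et al. (2026) also extends to all teachers.

**Corollary 3.3.** Let $(\tilde X,\tilde Y)$ have finite second moments. Let $\mathcal L^{(T)}_{\rm OOD}$ and $\mathcal L^*_{\rm OOD}$ be the losses of the trained student and the teacher on this distribution. In the setting of Theorem 3.1,
$$\sqrt{\mathcal L^{(T)}_{\rm OOD}}\le\sqrt{\mathcal L^*_{\rm OOD}}+2\sqrt{\mathcal G_T\,\mathbb E\|\tilde X\|_{\rm op}^2}.$$

## 4 Proof sketch of Theorem 3.1

**Step 1. Structure of the iterates.** The value matrix stays of the form $cV^*$. In each column, the logits sum to zero and are ordered like the teacher weights. The logit of token $j$ in column $i$ moves in proportion to
$$s_{ji}(\beta_iq_{ji}-\alpha_is_{ji}-\mu_i),$$
where $s_{ji}$ and $q_{ji}$ are the student and teacher weights. The scalar $c$ moves in proportion to $\sum_i\mu_i$.

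**Step 2. A potential for stalled tokens.** The gradient can be tiny at a large loss only if some token is stalled, meaning $s_{ji}\ll q_{ji}$. A positive threshold $\mu_i$ can push such tokens further down, and a negative one lifts them. We construct a nonnegative potential for each column whose growth rate on a plateau is at most $\mu_i$, up to a small error. On a plateau the thresholds sum to almost zero, so these contributions cancel. At least one column also loses potential at a rate that is an inverse polynomial fraction of the current error.

**Step 3. Counting iterations.** The decrease of the loss bounds the number of steps off the plateaus. These steps add a limited amount of potential, which in turn bounds the number of steps on the plateaus. Repeating the argument at each dyadic error scale proves part 1. Part 2 then follows from a gradient lower bound.

**Step 4. The limit.** After multiplication by $\sqrt t$, the attention masses outside the supports follow a perturbed descent on a strictly convex function. Its optimality condition gives the constant in part 3.

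## 5 Conclusions and limitations

Gradient descent on position-only attention learns every column-stochastic teacher in polynomial time, and the support sizes alone determine the leading $1/T$ term of the loss. The exponent in the uniform bound is large. Part 3 shows that it must be at least $3$, and its optimal value remains open. Like the earlier analysis, ours uses Gaussian inputs, the population loss and zero initialization. It does not cover attention that depends on token content.

## Appendix A. Notation

Vector norms are Euclidean, $z_+=\max\{z,0\}$, and $\Delta z=z_{t+1}-z_t$. The logit matrix is $A=P^\top W_{KQ}P/\sqrt D$. The $i$-th columns of $A$, $S$ and $S^*$ are $a_i$, $s_i$ and $q_i$. When a column is fixed we drop $i$, and $a_j,s_j,q_j$ denote its entries. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, except in Section D.5.

## Appendix B. Additional related works

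**Optimization of softmax models.** Varre et al. (2026) prove order preservation for gradient flow on a value–softmax model, using the coordinates $\exp(-a_j)$. We use an analogous order property and the same coordinates. Their model has a separate trainable value vector for each token, so the loss does not single out a target attention pattern. Yüksel et al. (2026) study stagewise learning by several positional heads. Goel et al. (2026) obtain geometric convergence for a preconditioned method in a different regression model. Our Lemma D.5 is a non-uniform Łojasiewicz inequality in the sense of Mei et al. (2020).

**Origins of other tools.** The reduction $W_V=cV^*$ follows Wang et al. (2024) and Zhang et al. (2026). The Gaussian ReLU formulas go back to Cho and Saul (2009) and Tian (2017). Adding potentials whose inputs cancel is the storage-function method of Willems (1972). The convex function in Section D.5 is familiar from diagonal matrix scaling (see Marshall and Olkin, 1968). To our knowledge, the potential in Section D.2 is new.

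## Appendix C. Comparison with Zhang et al. (2026)

Their proof normalizes the rows of $V^*$, so that $\Lambda=M$. The table uses this normalization. Its last three rows concern their teachers, with $K<D$, and omit absolute constants.

| | Their Theorem 3.1 | This paper |
|---|---|---|
| Columns of $S^*$ | uniform on $K$ positions | arbitrary |
| Sequence length | $D\ge\mathrm{poly}(M,K)$ | $D\ge2$ |
| Step size | $O(M^{-1}D^{-5/2})$ | $1/(10\max\{D,M\})$ |
| $\eta T\,\mathcal G_T$ | $KD^4$ | $KD(D-K)$ |
| $\eta T\,\lVert W_V-V^*\rVert_F^2$ | $KD^4$ | $K(D-K)^2$ |
| $\eta T\,\lVert S-S^*\rVert_F^2$ | $D^5/M$ | $D^2(D-K)/M$ |

Our limits contradict their lower bounds if the constants in those bounds are independent of $D$. The discrepancy appears in the proof of the last lemma of their Appendix D. In their notation, it uses
$$\frac{1-Kp}{p}=\exp\Big(-\frac{C_2+C_3}{\sqrt D}\Big),$$
whereas their definition of $p$ gives an extra factor $D-K$ on the right. This factor enters the recursion squared. Their $1/T$ dependence is unaffected.

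They also prove geometric convergence for $S^*=\mathbf 1\mathbf 1^\top/D$. Theorem 3.1 extends that conclusion to every positive $S^*$.

## Appendix D. Proof of Theorem 3.1

### D.1 Gradient descent updating rules

Put
$$\nu=\frac{1+\kappa^2}2,\qquad \rho=\frac{(1-\kappa)^2}{2\pi\nu}\le\frac1\pi,\qquad h=\nu\eta,\qquad\lambda=\frac\Lambda D .$$
Then $hD\le1/10$ and $h\lambda D\le1/10$. For vectors $u,q$ at angle $\theta$, define
$$\psi(\theta)=\cos\theta+\rho(\sin\theta-\theta\cos\theta),\qquad H(u,q)=\|u\|\|q\|\psi(\theta),$$
$$\ell(u,q)=\tfrac12\|u\|^2+\tfrac12\|q\|^2-H(u,q).$$
Lemma G.1 collects the properties of these functions. Gradients of $\ell$ are taken in $u$.

For $c>0$, let
$$F=\sum_i\ell(cs_i,q_i),\qquad R=\|cS-S^*\|_F .$$
By Lemma G.1(a), $-\nabla\ell(cs_i,q_i)=\beta_iq_i-\alpha_is_i$ with $\frac12\le\beta_i\le1$ and $\alpha_i\le c$. Define
$$\mu_i=\langle s_i,\beta_iq_i-\alpha_is_i\rangle=H(s_i,q_i)-c\|s_i\|^2,\qquad \xi=\sum_i\mu_i,$$
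$$e_{ji}=\beta_iq_{ji}-\alpha_is_{ji}-\mu_i,\qquad B_{ji}=s_{ji}e_{ji}.$$
Every column of $B$ sums to zero. Every column of $cS-S^*$ sums to $c-1$, so Cauchy–Schwarz gives $|1-c|\le R$. With Lemma G.1(b,c), we obtain
$$\tfrac14R^2\le F\le\tfrac12R^2,\qquad|\mu_i|\le2R,\qquad|e_{ji}|\le4R,\qquad s_{ji}\le q_{ji}+2R.\tag{1}$$
Summing Lemma G.1(d) over the columns gives
$$\tfrac14R^2\le\sum_{i,j}q_{ji}e_{ji}+(1-c)\xi\le\sum_{i,j}q_{ji}e_{ji}+R|\xi|.\tag{2}$$

**Lemma D.1.** For all $t\ge1$, we have $W_V^{(t)}=c_tV^*$ with $0<c_t\le\sqrt D$, and $\mathcal G_t=\nu\Lambda F_t$. The updates are
$$\Delta c=h\xi,\qquad\Delta A=h\lambda cB.\tag{3}$$
Moreover:

(a) In each column, $\sum_ja_j=0$, and $q_j\ge q_l$ implies $a_j\ge a_l$.

(b) We have $F_t\le\frac12\|S^*\|_F^2\le D/2$, all entries of $\Delta A$ lie in $[-1,1]$, and
$$F_t-F_{t+1}\ge\tfrac h2\big(\xi^2+\lambda c^2\|B\|_F^2\big).\tag{4}$$

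(c) For $t\ge t_0:=1+\lceil1/h\rceil$, we have $c_t\ge1/(2D)$. If each teacher column is uniform on its support, then $c_t\ge1/2$ for $t\ge t_0$.

*Proof.* Let $v_m^*$ be row $m$ of $V^*$. Since $\mathbb E[\sigma(v_m^{*\top}Xq)X]=\frac{1+\kappa}2v_m^*q^\top$, the first step gives $c_1=\eta(1+\kappa)/2$ and $A^{(1)}=0$. Also $\|c_1\mathbf 1/D-q_i\|\le\|q_i\|$, so $F_1\le\frac12\|S^*\|_F^2$. We continue by induction.

*Updates.* By Lemma G.1(a), the excess loss is $\nu\sum_{m,i}\ell(W_{V,m}\otimes s_i,v_m^*\otimes q_i)$, where $W_{V,m}$ is row $m$ of $W_V$. Tensoring both arguments with $v\ne0$ preserves their angle. Hence
$$\ell(v\otimes u,v\otimes q)=\|v\|^2\ell(u,q),\qquad\nabla\ell(v\otimes u,v\otimes q)=v\otimes\nabla\ell(u,q).$$
Rows with $v_m^*=0$ stay zero. The chain rule now gives $\nabla_{W_V}\mathcal L=-\nu\xi V^*$ and $\nabla_A\mathcal L=-\nu\Lambda cB$. Since $P$ is orthogonal, $\Delta A=-(\eta/D)\nabla_A\mathcal L$. This proves (3) and preserves the column sums of $A$.

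*Bounds on $c$.* Put $c_i^*=H(s_i,q_i)/\|s_i\|^2$. Then
$$\Delta c=h\sum_i\|s_i\|^2(c_i^*-c),\qquad h\le h\sum_i\|s_i\|^2\le1.$$
By (a), $s_i$ and $q_i$ attain their maxima at a common index. Therefore
$$\frac1D\le\max_jq_{ji}\le\frac{\langle s_i,q_i\rangle}{\|s_i\|^2}\le c_i^*\le\frac{\|q_i\|}{\|s_i\|}\le\sqrt D .$$
Thus $0<c_{t+1}\le\sqrt D$, and $(1/D-c)_+$ contracts by a factor $1-h$ at each step. For a column that is uniform on its support, $\langle s_i,q_i\rangle=\max_js_{ji}\ge\|s_i\|^2$, so $c_i^*\ge1$. This gives both claims in (c).

*Order.* Suppose $q_j\ge q_l$ and $a_j\ge a_l$, with $j\ne l$. Since $\mu\le1$,
$$s_je_j-s_le_l=(s_j-s_l)\big(\beta q_j-\alpha(s_j+s_l)-\mu\big)+\beta s_l(q_j-q_l)\ge-(c+1)(s_j-s_l).$$
Now $s_j-s_l\le a_j-a_l$ and $h\lambda c(c+1)\le1$, so the order is preserved.

*Descent.* By induction $R^2\le2D$. Hence $|\Delta A_{ji}|\le4h\lambda cR\le1$ and $\sum_i\|\nabla\ell(cs_i,q_i)\|^2\le8D$.

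The softmax Jacobian $\mathcal S'(a)$ has norm at most one. The second derivative of softmax in a direction $v$ has entries $s_j\big((v_j-\langle s,v\rangle)^2-\mathrm{Var}_s(v)\big)$, and so has norm at most $2\|v\|^2$. It follows that
$$\|\Delta(cs)-s\Delta c-c\mathcal S'(a)\Delta a\|\le|\Delta c|\|\Delta a\|+c\|\Delta a\|^2,\qquad\|\Delta(cs)\|\le|\Delta c|+c\|\Delta a\|.$$
Lemma G.1(e) then yields
$$\Delta F\le-\frac{(\Delta c)^2}h-\frac{\|\Delta A\|_F^2}{h\lambda}+3\sqrt D|\Delta c|\|\Delta A\|_F+D(\Delta c)^2+4D\|\Delta A\|_F^2 .$$
The last three terms sum to at most $5D\big((\Delta c)^2+\|\Delta A\|_F^2\big)$. The step-size condition gives (4). ∎

### D.2 A potential for stalled tokens

Fix a column and label its tokens so that $q_1\ge\dots\ge q_D$. We consider logits with $a_1\ge\dots\ge a_D$ and $\sum_ja_j=0$. By Lemma D.1, these include all points on the segment between consecutive iterates.

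For $0<\delta\le1/D$, put
$$\tilde q_j=\max\{q_j,\delta\},\qquad\Sigma_k=\sum_{j\le k}\tilde q_j\in[1/D,2],\qquad r_j=s_j/\tilde q_j,$$
$$Z=\sum_j\exp(a_j),\qquad w_j=\exp(-a_j)=\frac1{Zs_j}.$$
For $1\le k<D$ and $\tau\in\mathbb R$, define
$$Z_k(\tau)=\Sigma_k\left(\frac{\prod_{j>k}(w_j-\tau)_+}{\prod_{j\le k}\tilde q_j}\right)^{1/k},\qquad\Phi_\delta(a)=\int_0^\infty\max_{1\le k<D}Z_k(\tau)\,d\tau .$$
To interpret this, lower $w_j$ by $\tau$ for every $j>k$. Then choose the first $k$ logits so that their exponentials are proportional to $\tilde q_j$ and all logits still sum to zero. The sum of these $k$ exponentials is $Z_k(\tau)$.

Since $\prod_jw_j=1$,
$$Z_k(0)=Zy_k,\qquad\text{where }y_k=\Sigma_k\Big(\prod_{j\le k}r_j\Big)^{1/k}.$$
Write $y_{\max}=\max_{k<D}y_k$. For $z>0$, let $\tau_k(z)<w_{k+1}$ be the unique solution of $Z_k(\tau)=z$.

**Lemma D.2.**

(a) $\Phi_{\delta/2}\le2^{1-1/D}\Phi_\delta$.

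(b) Along a segment with velocity $\dot a$, the function $\Phi_\delta$ is Lipschitz and has right derivative
$$-\int_0^{y_{\max}}\sum_{j>k(y)}\pi_j(y)\frac{\dot a_j}{s_j}\,dy .$$
Here $k(y)$ maximizes $\tau_k(Zy)$ and satisfies $y_{k(y)}>y$. The vector $\pi(y)$ is a probability vector on $\{j>k(y)\}$ with $\pi_{k(y)+1}(y)\ge1/D$.

*Proof.* (a) Halving $\delta$ does not increase $\Sigma_k$ and leaves $\tilde q_1=q_1$ unchanged. Every other $\tilde q_j$ shrinks by a factor at most $2$. So $Z_k$ grows by a factor at most $2^{(k-1)/k}$.

(b) The layer-cake formula gives
$$\Phi_\delta=\int_0^\infty\big(\max_k\tau_k(z)\big)_+\,dz .$$
Implicit differentiation shows that $\dot\tau_k=\sum_{j>k}\pi_j\dot w_j$, where $\pi$ is the probability vector proportional to $1/(w_j-\tau_k)$. Its largest entry is $\pi_{k+1}$.

The integrand is therefore Lipschitz along the segment, uniformly in $z$, and it vanishes outside a bounded range of $z$. By dominated convergence we may take right derivatives under the integral.

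We have $\tau_k(Zy)>0$ exactly when $y<y_k$. So the right derivative of the integrand at $z=Zy$ is zero for $y>y_{\max}$. For $y<y_{\max}$ it equals $\dot\tau_k$ for some maximizing $k$, and this $k$ has $y_k>y$. Substituting $dz=Z\,dy$ and $\dot w_j=-\dot a_j/(Zs_j)$ finishes the proof. ∎

### D.3 Training on a plateau

Let $N=C_0D$, where $C_0$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ do not depend on $C_0$. For $0<\epsilon\le\sqrt{2D}$, set
$$\delta=\epsilon N^{-11},\qquad\omega=N^{-23},\qquad g=\omega\delta^2,\qquad\zeta=\sqrt{D\omega}\,\delta .$$
Note that $g\le\zeta\le\delta^2/\epsilon$.

Throughout this subsection we consider an iterate with $\epsilon^2/16<F\le\epsilon^2/4$, so that $\epsilon^2/8\le R^2\le\epsilon^2$. We call it *nearly stationary* if
$$|\xi|\le g\quad\text{and}\quad|s_{ji}e_{ji}|\le g\ \text{ for all }i,j.$$
A column is *high* if $\mu\ge-g$ and *low* if $\mu\le g$. It may be both. At a nearly stationary iterate, columns of both kinds exist.

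A token is *stalled* if $q_j\ge\delta$ and $s_j\le8\omega\delta$. Let $m_i$ be the largest teacher weight of a stalled token in column $i$, with $m_i=0$ if there is none.

**Lemma D.3.** At a nearly stationary iterate, the following hold.

(a) In every column, $-e_j\le\mu_++\zeta$ for all $j$.

(b) In a high column, $y_{\max}\le1+12\omega$.

(c) In a low column with $m>0$, let $n+1$ be the first stalled index. Then $n\ge1$, $s_n\ge\delta/(4\sqrt D)$ and $y_n\ge1-O(D^2\omega)$.

(d) In a low column with $m=0$, we have $\mu\ge-3D^2\delta$.

(e) Some low column has $m\ge\epsilon N^{-6}$.

*Proof.* Part (a) follows from
$$-e_j\le\mu_++\min\{\sqrt Ds_j,\ g/s_j\}\le\mu_++\zeta .$$

For $j<l$, put $E_{jl}=q_js_l-q_ls_j$. Direct expansion gives, for every vector $z$,
$$\beta E_{jl}=-\mu(s_j-s_l)+e_js_l-e_ls_j,\qquad\langle z,q-s\rangle=\sum_{j<l}(z_j-z_l)E_{jl}.\tag{5}$$
Since $\beta\ge\frac12$ and $s_l\le s_j$, the first identity implies
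$$E_{jl}\le6gs_j/s_l\ \text{ in a high column},\qquad E_{jl}\ge-6gs_j/s_l\ \text{ in a low column}.\tag{6}$$

*High columns.* For $j<l$ we have $0\le\tilde q_j-q_j\le\tilde q_l-q_l$, so $\tilde q_js_l-\tilde q_ls_j\le E_{jl}$. If $r_l>r_j$, then (6) gives
$$r_l-r_j\le\frac{6g}{\tilde q_l^{\,2}}\cdot\frac{r_j}{r_l}\le6\omega .$$
Lemma G.2 with weights $\tilde q_j$ yields $y_k\le\sum_{j\le k}s_j+6\omega\Sigma_k$. This proves (b).

Next, $E_{jl}\le\min\{s_l,6g/s_l\}\le\delta$ for all $j<l$. Token 1 is never stalled, because $s_1\ge1/D$. If $l$ is stalled and $q_l=m$, then $E_{1l}\le-m/(2D)$ and $s_1-s_l\ge1/(2D)$. Taking $z=q+s$ in (5), we obtain
$$\|q\|^2-\|s\|^2\le2D\delta-\frac m{4D^2}.$$
The condition $\mu\ge-g$ gives $c\|s\|^2\le\|s\|\|q\|+g\le\frac12(\|s\|^2+\|q\|^2)+g$. Since $1/D\le\|s\|^2\le1$, every high column satisfies
$$c-1\le2D^2\delta-\frac m{8D^2}.\tag{7}$$

*Low columns.* Suppose $q_j\ge\delta$ and $s_j<\delta/(4\sqrt D)$. Then $e_j\ge\delta/2-\delta/4-g\ge\delta/8$, so $s_j\le8\omega\delta$ and $j$ is stalled. Hence
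$$q_j\ge\delta\text{ and }j\text{ is not stalled}\quad\Longrightarrow\quad s_j\ge\frac\delta{4\sqrt D}.\tag{8}$$

In the setting of (c), this applies to all $j\le n$, and $\tilde q_j=q_j$ for these indices. For $j<l\le n$, (6) gives
$$r_l^{-1}-r_j^{-1}=-\frac{E_{jl}}{s_js_l}\le\frac{6g}{s_l^2}\le96D\omega .$$
Lemma G.2 with weights $s_j$ yields
$$\frac1{y_n}\le\frac1{\sum_{j\le n}s_j}+\frac{96D\omega}{\Sigma_n}\le\frac1{1-8D\omega}+96D^2\omega .$$
This proves (c).

In any low column, $E_{jl}\ge-(m+\delta)$ for all $j<l$. If $l$ is stalled or $q_l<\delta$, this follows from $E_{jl}\ge-q_l$. Otherwise it follows from (6) and (8). Taking $z=s$ in (5) and using $H(s,q)\ge\langle s,q\rangle$, we find
$$\mu\ge(1-c)\|s\|^2-D(m+\delta).\tag{9}$$

*Comparing columns.* A high column exists, so (7) gives $c-1\le2D^2\delta$. Then (9) proves (d).

Let $m^*$ be the largest $m_i$ among low columns. A low column exists, so (9) gives $1-c\le D^2(m^*+2\delta)$. Inserting this in (7), we get
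$$\max_im_i\le8D^4(m^*+4\delta).\tag{10}$$
Finally, we bound each term of (2).

- If $q_j<\delta$ or $j$ is stalled, then $q_j|e_j|\le4\epsilon(m+\delta)$.
- Otherwise $s_j>8\omega\delta$, so $|e_j|\le\delta/8$. Then $q_j|e_j|\le(\sqrt Ds_j+\epsilon)|e_j|\le\sqrt Dg+\epsilon\delta/8\le\epsilon\delta$.

Thus (2) gives $\epsilon=O\big(D^2(\max_im_i+\delta)\big)$. By (10), $\epsilon=O\big(D^6(m^*+\delta)\big)$, which proves (e) for large $C_0$. ∎

Write $\Phi_\delta(A)=\sum_i\Phi_\delta(a_i)$, where each term uses its own teacher column.

**Lemma D.4.** One gradient step satisfies $\Delta\Phi_\delta(A)\le h\lambda c\,\epsilon N^{12}$. If the iterate is nearly stationary, then
$$\Delta\Phi_\delta(A)\le-h\lambda c\,\epsilon N^{-8}.$$

*Proof.* We apply Lemma D.2(b) on the segment from $A^{(t)}$ to $A^{(t+1)}$. The quantities $c,e_j,\mu,m,n$ keep their values at time $t$.

Along the segment, each $s_j$ changes by a factor at most $\exp(2\|\Delta a\|_\infty)\le\exp(2)$. By (1),
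$$y_{\max}\le2\max_jr_j=O(\epsilon/\delta),\qquad|\dot a_j/s_j|=O(h\lambda c\,\epsilon).$$
Summing over the $D$ columns proves the first claim.

Now suppose the iterate is nearly stationary. Then $\|\Delta a\|_\infty\le g\le\omega$, so all $s_j$, $r_j$ and $y_k$ change only by factors $1+O(\omega)$. Since $y_{\max}\epsilon\omega=O(\delta)$, the right derivative for one column is $h\lambda c\,(I+O(\delta))$, where
$$I=\int_0^{y_{\max}}f(y)\,dy,\qquad f(y)=-\sum_{j>k(y)}\pi_j(y)e_j .$$
Lemma D.3(a) gives $f\le\mu_++\zeta$, and we have $y_{\max}\zeta=O(\delta)$. We bound $I$ at an arbitrary point of the segment.

*Case 1: a high column.* By Lemma D.3(b), $I\le(1+O(\omega))(\mu_++\zeta)\le\mu+O(\delta)$.

*Case 2: a low column with $m=0$.* By Lemma D.3(d), $I\le2\zeta y_{\max}\le\mu+O(D^2\delta)$.

*Case 3: a low column with $m>0$.* By Lemma D.3(c), $y_n\ge1-O(D^2\omega)$. For every $j>n$ we also have $r_j=O(\omega)$ and $s_j/s_n=O(\sqrt D\omega)$. Define
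$$y'=\frac{Z_n(w_n)}Z=y_n\prod_{j>n}\Big(1-\frac{s_j}{s_n}\Big)^{1/n}=y_n\big(1-O(D^2\omega)\big).$$
If $y<y'$, then $\tau_n(Zy)>w_n$, whereas $\tau_k(Zy)<w_{k+1}\le w_n$ for $k<n$. Thus $k(y)\ge n$ for all $y<y'$.

For $k>n$, we have $(\Sigma_k/\Sigma_n)^n\le(k/n)^n\le\exp(k-n)$. Therefore
$$y_k^k=y_n^n\Big(\frac{\Sigma_k}{\Sigma_n}\Big)^n\prod_{n<j\le k}(\Sigma_kr_j)\le y_n^n\,\big(O(\omega)\big)^{k-n}\le y_n^k\exp(-1).$$
So $y_k\le y_n\exp(-1/D)$ for all $k>n$. It follows that $k(y)=n$ on the interval $\big(y_n\exp(-1/D),\,y'\big)$, whose length is at least $1/(4D)$.

For $j>n$, we have $-e_j\le\mu+8\sqrt D\omega\delta-q_j/2\le\mu+\zeta-q_j/2$. Since $q_{n+1}=m$, the function $f$ obeys three bounds:

- $f\le\mu+\zeta$ on $(0,y')$;
- $f\le\mu+\zeta-m/(2D)$ on the interval just identified;
- $f\le2\zeta$ on $(y',y_{\max})$.

If $\mu\le0$, then $y'\mu\le\mu+O(D^2\omega\epsilon)$. If $0<\mu\le g$, then $y'\mu\le y_{\max}g$. In both cases $y'\mu\le\mu+O(\delta)$. Hence
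$$I\le\mu+O(\delta)-\frac m{8D^2}.$$

We now sum over columns, using Case 2 or 3 for every low column. By Lemma D.3(e), the right derivative of $\Phi_\delta(A)$ is at most
$$h\lambda c\Big(\xi+O(D^3\delta)-\frac{\epsilon N^{-6}}{8D^2}\Big)\le-h\lambda c\,\epsilon N^{-8}.$$
Integrating along the segment finishes the proof. ∎

### D.4 Finite-time convergence

*Proof of Theorem 3.1, part 1.* Let $\epsilon_n=2^{-n}\sqrt{2D}$ and $\delta_n=\epsilon_nN^{-11}$. Let $T_n$ be the first $t\ge1$ with $F_t\le\epsilon_n^2/4$, so $T_0=1$. Phase $n$ consists of the steps $T_n\le t<T_{n+1}$ and may be empty.

Call a step of phase $n$ *slow* if $t\ge t_0$ and the iterate is nearly stationary for $\epsilon=\epsilon_n$. Call it *fast* otherwise. Let $n_{\rm s}$ and $n_{\rm f}$ count these steps. The bounds below apply to every finite initial part of a phase, so they also show that each phase ends.

By (4) and Lemma D.1(c), a fast step with $t\ge t_0$ lowers $F$ by at least $\frac h2g^2\min\{1,\lambda/(4D^2)\}$, where $g=\epsilon_n^2N^{-45}$. Therefore
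$$hn_{\rm f}\le2+\frac{\epsilon_n^2}{2g^2}\Big(1+\frac{4D^2}\lambda\Big)\le N^{92}(1+\lambda^{-1})\epsilon_n^{-2}.$$

Put $\Psi_n=\epsilon_n\Phi_{\delta_n}(A^{(T_n)})$ and $U=N^{105}(1+\lambda)$. Lemmas D.4 and D.2(a) give
$$0\le2^{1/D}\Psi_{n+1}\le\Psi_n+U-h\lambda\epsilon_n^2N^{-9}n_{\rm s}.\tag{11}$$
At $A=0$, each column has $w_j=1$ and $Z=D$, so its potential is at most $Dy_{\max}=O(DN^{11})$. Thus $\Psi_0\le U$. Since $2^{1/D}\ge1+1/(2D)$, induction on (11) gives $\Psi_n\le2DU$ for all $n$. Using (11) again,
$$hn_{\rm s}\le N^{115}(1+\lambda^{-1})\epsilon_n^{-2}.$$

Summing over phases gives $h(T_{n+1}-1)\le\frac83N^{115}(1+\lambda^{-1})\epsilon_n^{-2}$. If $F_T>0$, then $T$ lies in some phase $n$, and
$$F_T\le\frac{\epsilon_n^2}4\le\frac{N^{115}(1+\lambda^{-1})}{hT}.$$
Consequently $\mathcal G_T\le N^{115}(D+\Lambda)/(\eta T)$. Since $D\ge2$, this has the stated form.

Finally, $\Lambda R^2\le8\mathcal G_T$ by (1). The parameter bounds follow from $|1-c|\le R$ and $\|S-S^*\|_F\le R+|1-c|\|S\|_F\le2\sqrt DR$. ∎

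**Lemma D.5.** Let $Q=\sum_{i,j}\big(q_{ji}/(cs_{ji})\big)^2$. Every step with $t\ge1$ satisfies at least one of
$$\text{(i)}\ \ F_t-F_{t+1}\ge\frac{hF_t}{64},\qquad\qquad\text{(ii)}\ \ F_t-F_{t+1}\ge\frac{h\lambda F_t^2}{32Q_t}.$$
If $T\ge2$ and $Q_t\le\bar Q$ for $T/2\le t<T$, then
$$\mathcal G_T\le\frac{256D\bar Q}{\eta T}+\Lambda D\exp(-\eta T/1024).$$

*Proof.* By (2) and Cauchy–Schwarz, $R^2/4\le\sqrt Q\,c\|B\|_F+R|\xi|$. So either $|\xi|\ge R/8$ or $c\|B\|_F\ge R^2/(8\sqrt Q)$. With (1) and (4), these give (i) and (ii).

At least $T/8$ of the steps $T/2\le t<T$ satisfy the same alternative. In case (i), $F_T\le\frac D2\exp(-hT/512)$. In case (ii), each such step raises $1/F$ by at least $h\lambda/(32\bar Q)$, so $F_T\le256\bar Q/(h\lambda T)$. ∎

*Proof of Theorem 3.1, part 2.* If $C$ is large enough, part 1 gives $R_t\le q_{\min}/2$ for all $t\ge T/2$. Then $cs_{ji}\ge q_{ji}/2$, so $Q_t\le4\sum_iK_i$. Apply Lemma D.5. Since $\eta T\ge\Lambda$, its exponential term is $O(\Lambda D/(\eta T)^2)=O(D/(\eta T))$. ∎

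### D.5 The exact convergence rate

In this subsection $t$ is large, and implicit constants may depend on the teacher and on $\eta$.

*Proof of Theorem 3.1, part 3.* Part 1 gives $R=O(t^{-1/2})$. Put $\gamma=|\xi|+\|B\|_F+R^2$, which is $O(R)$. By (4),
$$\gamma_t^2=O(F_t-F_{t+1}+t^{-2}),\qquad\sum_{t'\ge t}\gamma_{t'}^2=O(1/t).\tag{12}$$
Cauchy–Schwarz on dyadic blocks then gives $\sum_t\gamma_t/\sqrt t<\infty$.

**Reduction to the mass outside the supports.** Let $n_i=D-K_i$ and $\mathcal I=\{i:n_i>0\}$. Let $x_i=O(R)$ be the mass of $s_i$ outside the support of $q_i$, with $x_i=0$ for $i\notin\mathcal I$. By Lemma D.1(a), the tokens outside the support share one logit $a_{0i}$, and each has score $x_i/n_i$.

Lemma G.1(c) gives $e_{ji}=q_{ji}-cs_{ji}-\mu_i+O(R^2)$. On the support, $s_{ji}$ is bounded away from zero, so $e_{ji}=O(\gamma)$. Thus
$$q_{ji}-cs_{ji}=\begin{cases}\mu_i+O(\gamma),&q_{ji}>0,\\-x_i/n_i+O(\gamma),&q_{ji}=0.\end{cases}\tag{13}$$
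Summing over $j$ gives $1-c=K_i\mu_i-x_i+O(\gamma)$. Since $\sum_i\mu_i=O(\gamma)$, we obtain
$$c-1=\bar x+O(\gamma),\qquad\mu_i=\frac{x_i-\bar x}{K_i}+O(\gamma),\qquad\text{where }\bar x=\frac{\sum_{i=1}^Dx_i/K_i}{\sum_{i=1}^D1/K_i}.\tag{14}$$

If $\mathcal I$ is empty, these relations give $R=O(\gamma)$, and hence $R=O(|\xi|+\|B\|_F)$. Then (4) gives geometric decay, and the claimed limit is zero.

Assume from now on that $\mathcal I$ is nonempty. Define a positive definite quadratic form on $\mathbb R^{\mathcal I}$ by
$$\mathcal Q(x)=\sum_{i\in\mathcal I}\frac{x_i^2}{2n_i}+\sum_{i=1}^D\frac{(x_i-\bar x)^2}{2K_i},\qquad\partial_i\mathcal Q(x)=\frac{x_i}{n_i}+\frac{x_i-\bar x}{K_i}.$$
Since $\sin\theta-\theta\cos\theta=O(\theta^3)$, we have $F=R^2/2+O(R^3)$. So (13) and (14) give
$$F=\mathcal Q(x)+O(\gamma R),\qquad e_{ji}=-\partial_i\mathcal Q(x)+O(\gamma)\ \text{ when }q_{ji}=0.\tag{15}$$

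**Convergence after rescaling.** Fix $i\in\mathcal I$. Let $G_i$ and $G_i^*$ be the geometric means of $s_{ji}$ and $q_{ji}$ over the support of $q_i$. The logits sum to zero, so $x_i=n_iG_i\exp(Da_{0i}/K_i)$. Define
$$v_i=\sqrt t\,n_iG_i^*\exp(Da_{0i}/K_i)=\sqrt t\,x_i(1+O(R)),\qquad b_i=\frac{K_in_i}{h\Lambda}.$$
The vector $v$ is bounded. By (3) and (15),
$$\Delta\log v_i=-\frac{v_i\partial_i\mathcal Q(v)-b_i/2}{b_it}+O\big(\gamma_t/\sqrt t+t^{-2}\big).$$

Consider the function
$$\mathcal H(v)=\mathcal Q(v)-\tfrac12\sum_{i\in\mathcal I}b_i\log v_i .$$
It is strictly convex and has compact sublevel sets in the open positive orthant. Its only critical point is therefore its minimizer $v^\infty$.

In the coordinates $\log v_i$, the gradient and Hessian of $\mathcal H$ are bounded whenever $v$ is bounded. Also $\Delta\log v_i=O(1/t)$. Taylor's formula gives
$$\Delta\mathcal H=-\frac1t\sum_{i\in\mathcal I}\frac{(v_i\partial_i\mathcal Q(v)-b_i/2)^2}{b_i}+O\big(\gamma_t/\sqrt t+t^{-2}\big).$$
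The errors are summable and $\mathcal H$ is bounded below. So $\mathcal H(v_t)$ converges, and the negative terms are summable. Since $\sum_t1/t=\infty$, a subsequence of $v_t$ tends to a critical point. Hence $\mathcal H(v_t)\to\min\mathcal H$ and $v_t\to v^\infty$.

At the minimizer, $v_i^\infty\partial_i\mathcal Q(v^\infty)=b_i/2$. Euler's identity gives
$$\mathcal Q(v^\infty)=\tfrac12\sum_iv_i^\infty\partial_i\mathcal Q(v^\infty)=\tfrac14\sum_ib_i .$$

**The loss and the parameters.** By (15), $tF_t=\mathcal Q(v^\infty)+o(1)+O(\sqrt t\,\gamma_t)$. Fix $\vartheta\in(0,1)$. By (12), each of the intervals $[(1-\vartheta)t,t]$ and $[t,(1+\vartheta)t]$ contains a time at which $\gamma=O_\vartheta(1/t)$. Since $F$ is nonincreasing, every limit point of $tF_t$ lies between $\mathcal Q(v^\infty)/(1+\vartheta)$ and $\mathcal Q(v^\infty)/(1-\vartheta)$. Letting $\vartheta\to0$, we obtain
$$\eta t\,\mathcal G_t=h\Lambda\,tF_t\longrightarrow\frac14\sum_iK_i(D-K_i).$$

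This implies $F_t-F_{t+1}=o(1/t)$, so $\sqrt t\,\gamma_t\to0$ by (12). Now (13) and (14) give $\sqrt t(c-1)\to\bar v^\infty>0$ and
$$\sqrt t(s_{ji}-q_{ji})\longrightarrow\begin{cases}-\bar v^\infty q_{ji}-(v_i^\infty-\bar v^\infty)/K_i,&q_{ji}>0,\\v_i^\infty/n_i,&q_{ji}=0.\end{cases}\tag{16}$$
Here $v_i^\infty=0$ for $i\notin\mathcal I$, and $\bar v^\infty$ is the weighted mean from (14). Both rescaled parameter errors therefore have finite positive limits. ∎

## Appendix E. Proof of Theorem 3.2

**Part 1.** By Lemma D.1(a,c), we have $s_{ji}\ge1/D$ on the supports, and $c\ge1/2$ for $t\ge t_0$. Thus $Q_t\le4D^2\sum_iK_i^{-1}$ for $t\ge t_0$, and Lemma D.5 applies when $T\ge2t_0$. For $T<2t_0$, we have $\eta T=O(1)$ and $\mathcal G_T\le\Lambda D/2$, so the exponential term suffices.

**Part 2, upper bound.** By (3), the columns remain permutations of one another. Let $p$ and $z\le p$ be the scores on and off the support. Put
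$$\Gamma=\frac D{2K}-F\ge0,\qquad J=H(\mathbf 1,q)\ge1.$$
By Lemma G.1(a), $H(\cdot,q)$ is coordinatewise nondecreasing on the positive orthant, so $H(s,q)\le pJ$. The angle between $s$ and $q$ is at most the angle between $\mathbf 1$ and $q$, and $\psi$ is decreasing. So $H(s,q)/\|s\|\ge J/\sqrt D$. Since
$$\Gamma=D\Big(cH(s,q)-\frac{c^2\|s\|^2}2\Big)=\frac{DH(s,q)^2}{2\|s\|^2}-\frac{\xi^2}{2D\|s\|^2},$$
we obtain
$$\tfrac12(J^2-\xi^2)\le\Gamma\le DJcp.\tag{17}$$

While $\Gamma<J^2/4$, (4) and (17) give $\Delta\Gamma\ge hJ^2/4$. Hence $\Gamma\ge J^2/4$ from time $t_0$ on. Also, (17) gives
$$Q=\frac D{K(cp)^2}\le\frac{D^3J^2}{K\Gamma^2}.$$

Consider the steps $t\ge t_0$ with $F>D/(16K)$. Since $F\le D/(2K)$, at most $O(1/h)$ of them satisfy alternative (i) of Lemma D.5. The others satisfy
$$\Delta\Gamma=\Omega\Big(\frac{h\lambda\Gamma^2}{KDJ^2}\Big).$$
At most $1+O(2^{-n}KD/(h\lambda))$ of these have $\Gamma\in[2^nJ^2/4,2^{n+1}J^2/4)$, and only $O(\log D)$ values of $n$ occur. Since $\lambda\le1$, we reach $F\le D/(16K)$ within $O(KD/(h\lambda))=O(KD^2/(\eta\Lambda))$ steps.

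From then on, $DK(cp-1/K)^2\le R^2\le D/(4K)$. So $cp\ge1/(2K)$ and $Q\le4KD$. Lemma D.5 gives the upper bound, because its exponential term is $O(D^2/(\eta T))$ when $\Lambda\le D$.

**Part 2, lower bound.** At all times $R^2\le2D/K$, so $cp\le3/K$. Let $\chi=p/z$. The logit off the support equals $-(K/D)\log\chi$, so (3) gives
$$\Delta\log\chi=\frac DKh\lambda cz\Big(\alpha z+\frac\xi D\Big).$$
Since $|\Delta\log\chi|\le2$ and $\alpha\le c$,
$$\Delta\chi\le4\chi(\Delta\log\chi)_+\le36h\lambda\Big(\frac D{K^3\chi}+\frac{|\xi|}{K^2}\Big).\tag{18}$$

Put $\bar\chi=\sqrt{h\lambda DT/K^3}$. Our condition on $T$ gives $\bar\chi\ge D/K>\chi_1$. One step after the last time $t\le T$ with $\chi_t\le\bar\chi$, we have $\chi\le\exp(2)\bar\chi$. By (4) and Cauchy–Schwarz, $h\sum_{1\le t<T}|\xi_t|\le\sqrt{hTD/K}$. Summing (18) over the remaining steps and using $\lambda\le1$, we get
$$\chi_T=O\big(\bar\chi+\sqrt\lambda\,\bar\chi/K\big)=O(\bar\chi).$$
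If $\theta$ is the angle between $s$ and $q$ at time $T$, then
$$R_T^2\ge\frac DK\sin^2\theta=\frac DK\cdot\frac{D-K}{K\chi_T^2+D-K}=\Omega\Big(\frac{KD}{h\lambda T}\Big).$$
The lower bound follows from $\mathcal G_T\ge\nu\Lambda R_T^2/4$.

**Part 3.** When all $K_i=K$, the function $\mathcal H$ is symmetric, so its minimizer has equal coordinates. The optimality condition gives $(v_i^\infty)^2=K(D-K)^2/(2h\Lambda)$. By (16) and the limit preceding it,
$$T\|W_V^{(T)}-V^*\|_F^2\to\Lambda(v_1^\infty)^2,\qquad T\|S^{(T)}-S^*\|_F^2\to(v_1^\infty)^2\Big(\frac DK+\frac D{D-K}\Big).$$
Substituting $2h=(1+\kappa^2)\eta$ finishes the proof. ∎

## Appendix F. Proof of Corollary 3.3

The activation is 1-Lipschitz, so
$$\|\mathrm{TF}(\tilde X)-f^*(\tilde X)\|_F^2\le\|V^*\tilde X(cS-S^*)\|_F^2\le\Lambda R^2\|\tilde X\|_{\rm op}^2\le8\mathcal G_T\|\tilde X\|_{\rm op}^2 .$$
The claim follows from the triangle inequality in $L^2$. ∎

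## Appendix G. Technical lemmas

We use the following formula of Cho and Saul (2009). If $z$ is a standard Gaussian vector and $u,q$ are at angle $\theta$, then
$$\mathbb E[(u^\top z)_+(q^\top z)_+]=\frac{\|u\|\|q\|}{2\pi}\big(\sin\theta+(\pi-\theta)\cos\theta\big).$$

**Lemma G.1.** Let $u,q$ be nonzero vectors at angle $\theta$, with unit directions $\hat u,\hat q$. In (b), (c) and (d), assume $\theta\le\pi/2$.

(a) $\frac12\mathbb E\big(\sigma(u^\top z)-\sigma(q^\top z)\big)^2=\nu\ell(u,q)$, and $\nabla_uH=(1-\rho\theta)q+\rho\|q\|\sin\theta\,\hat u$.

(b) $\cos\theta\le\psi(\theta)\le1$, and $\frac14\|u-q\|^2\le\ell(u,q)\le\frac12\|u-q\|^2$.

(c) $\|\nabla\ell-(u-q)\|\le\min\{\|u-q\|,\ \|u-q\|^2/\|q\|\}$.

(d) $\langle\nabla\ell,u-q\rangle\ge\frac14\|u-q\|^2$.

(e) $\ell(u',q)\le\ell(u,q)+\langle\nabla\ell(u,q),u'-u\rangle+\frac12\|u'-u\|^2$ for every $u'$.

*Proof.* Writing $\sigma(x)=\kappa x+(1-\kappa)x_+$, we get
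$$\mathbb E[\sigma(u^\top z)\sigma(q^\top z)]=\kappa\langle u,q\rangle+(1-\kappa)^2\,\mathbb E[(u^\top z)_+(q^\top z)_+]=\nu H(u,q).$$
This identity and $\psi'(\theta)=-(1-\rho\theta)\sin\theta$ give (a). The identity also shows that $H$ is convex in $u$, which gives (e).

On $[0,\pi/2]$ we have
$$0\le\rho(\sin\theta-\theta\cos\theta)\le\tfrac12(1-\cos\theta),\qquad\rho(\theta-\sin\theta\cos\theta)\le\tfrac12\sin^2\theta.\tag{19}$$
The first bound follows by comparing derivatives. For the second, the function $\frac\pi2\sin^2\theta-\theta+\sin\theta\cos\theta$ vanishes at both endpoints, and it first increases and then decreases. We also have
$$\|u-q\|^2\ge2\|u\|\|q\|(1-\cos\theta),\qquad\|u-q\|\ge\|q\|\sin\theta.\tag{20}$$
Parts (b) and (d) follow from (19), (20) and the identities
$$\ell=\tfrac12\|u-q\|^2-\rho\|u\|\|q\|(\sin\theta-\theta\cos\theta),$$
$$\langle\nabla\ell,u-q\rangle=\|u-q\|^2-\rho\|u\|\|q\|(\sin\theta-\theta\cos\theta)-\rho\|q\|^2(\theta-\sin\theta\cos\theta).$$
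Finally, $\theta\le\frac\pi2\sin\theta$ and $\frac\pi4(1+\frac\pi{12})<1$ give
$$\|\nabla\ell-(u-q)\|=\rho\|q\|\,\|\theta\hat q-\sin\theta\,\hat u\|\le\frac{\|q\|}\pi\Big(\theta^2+\frac{\theta^3}6\Big)\le\|q\|\sin^2\theta .$$
With (20), this proves (c). ∎

**Lemma G.2.** Let $z_1\ge\dots\ge z_k>0$ and $\varepsilon\ge0$. Suppose $r_1,\dots,r_k>0$ satisfy $r_l\le r_j+\varepsilon$ whenever $j<l$. Then
$$\Big(\prod_jr_j\Big)^{1/k}\le\frac{\sum_jz_jr_j}{\sum_jz_j}+\varepsilon .$$

*Proof.* The sequence $\bar r_j=\max_{l\ge j}r_l$ is nonincreasing and satisfies $r_j\le\bar r_j\le r_j+\varepsilon$. The AM–GM inequality and Chebyshev's sum inequality give
$$\Big(\prod_jr_j\Big)^{1/k}\le\frac1k\sum_j\bar r_j\le\frac{\sum_jz_j\bar r_j}{\sum_jz_j}\le\frac{\sum_jz_jr_j}{\sum_jz_j}+\varepsilon .\qquad∎$$
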